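# Long-horizon costs in a scalar linear-quadratic Stackelberg stochastic differential game with overlapping information

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how the cost of regulating an unstable system is divided between leaders and followers in a linear-quadratic (LQ) Stackelberg stochastic differential game. The state is scalar, with constant coefficients and multiplicative noise, the controls enter only the drift, and the players' state weights are proportional. Each player observes an arbitrary subset of the Brownian motions. Suppose that the uncontrolled cost $\Lambda$ tends to infinity with the horizon. We prove that the total open-loop equilibrium cost of each level has the exact order of a power of $\Lambda$. The exponents depend only on who observes what, and are given by a finite recursion. For two leaders and two followers with the overlapping information of Si and Shi, the orders are $\Lambda^{1/8}$ for each leader and $\Lambda^{3/8}$ for each follower, with explicit constants, while simultaneous play costs order $\Lambda^{1/4}$. If some leader observes everything and no follower does, the leaders' cost tends to zero and the followers' cost to infinity, although simultaneous play has bounded cost.

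**Keywords:** Stackelberg stochastic differential game, overlapping information, multiplicative noise, long-time behavior, Riccati equation, value of information

## 1 Introduction

In a Stackelberg game the leaders commit to their strategies first, and so they can shift part of a common task onto the followers. Suppose that the task is to keep an unstable system near zero, and that each player sees only some of the disturbances. Part of the state may then be beyond everybody's reach, and the costs grow with the horizon. This paper asks how fast they grow and which level pays them.

Simaan and Cruz [15] studied Stackelberg strategies in nonzero-sum games and compared them with Nash strategies. Freiling et al. [4] treated open-loop LQ Stackelberg games by Hilbert space methods. Yong [19] represented the open-loop equilibrium of the stochastic LQ game as a feedback of an augmented state. Feng et al. [3] placed Nash and Stackelberg LQ games in a common framework. Shi et al. [12, 13] studied these games under asymmetric and overlapping information. Si and Shi [14] considered two followers who observe $(W_1,W_3)$ and two leaders who observe $(W_2,W_3)$. These papers characterize the equilibrium on a fixed horizon.

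On long horizons, Sun et al. [16] proved turnpike properties for stochastic LQ control, and Sun and Yong [17] did so for zero-sum games. Both works concern fully observed systems that can be stabilized. Glizer and Turetsky [5] analyzed Stackelberg games with a prescribed small control weight. It is also known that more information can hurt: see Bertschinger et al. [2] for leader-follower games and Acemoglu et al. [1] for congestion games. To our knowledge, the growth rates of equilibrium costs under overlapping information have not been studied.

We allow any number of leaders and followers, each observing any subset of the noises. In other respects our model is narrower than that of [14]: the coefficients are constant, the controls enter only the drift, and the state weights are proportional. The last condition is automatic when there is no terminal cost. Assuming that the uncontrolled cost $\Lambda$ diverges, we find the exact order of each level's total cost for every information pattern (Theorem 3.3). Some cases with three noises and four players are listed below, with each player's information given by the indices of the observed noises.

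| Follower 1 | Follower 2 | Both leaders | Leaders' cost | Followers' cost | Simultaneous play |
|---|---|---|---|---|---|
| 1, 3 | 1, 3 | 3 | $\Lambda^{1/2}$ | $\Lambda^{1/2}$ | $\Lambda^{1/2}$ |
| 1, 3 | 1, 3 | 2, 3 | $\Lambda^{1/8}$ | $\Lambda^{3/8}$ | $\Lambda^{1/4}$ |
| 1, 3 | 3 | 1, 2, 3 | $\Lambda^{-1/4}$ | $\Lambda^{1/4}$ | $1$ |
| 1, 3 | 2, 3 | 1, 2, 3 | $\Lambda^{-3/16}$ | $\Lambda^{5/16}$ | $1$ |
| 1, 2, 3 | any | any | $1$ | $1$ | $1$ |

The second row is the pattern of [14], for which we also compute each player's leading constant (Theorem 3.4). The third and fourth rows show that revealing one more noise to a follower can raise the total costs of both levels by unbounded factors (Theorem 3.5).

Several of our tools are standard. Existence comes from potentials, as in Monderer and Shapley [10] and Kulkarni and Shanbhag [7], and we augment the state as in [19]. We split processes by Hoeffding's decomposition [6], which gives one Riccati equation for each set of noises, in the spirit of the decentralized control of Shah and Parrilo [11]. The main work is the asymptotic analysis of these indefinite equations, whose entries grow at different rates. It uses the limiting equation idea of Markus [9].

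Section 2 states the game. Section 3 solves the problems of the followers and the leaders and then gives the long-horizon results. Section 4 concludes, and the longer proofs are in the Appendix.

## 2 Problem formulation

Let $(W_1,\dots,W_d)$ be a standard Brownian motion with augmented natural filtration $\{\mathcal F_t\}$, and put $[d]:=\{1,\dots,d\}$. The followers and the leaders form disjoint, finite, nonempty sets $\mathbf F$ and $\mathbf L$. The scalar state satisfies

$$
dx=\Big[a_0x+\sum_{j\in\mathbf F\cup\mathbf L}b_ju_j\Big]dt+\sum_{i=1}^d a_ix\,dW_i,\quad t\in[0,T],\qquad x(0)=x_0. \tag{2.1}
$$

Player $j$ observes the $W_i$ with $i\in S_j\subset[d]$. The admissible set $\mathcal U_j$ consists of the square integrable processes that are progressively measurable for the filtration generated by these $W_i$. The cost of player $j$ is

$$
J_j=\frac12\,\mathbb E\Big[\int_0^T\big(Q_jx^2+R_ju_j^2\big)dt+G_jx(T)^2\Big]. \tag{2.2}
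$$

For given controls of the leaders, the followers play a Nash game. The leaders play a Nash game among themselves, each anticipating how the followers respond to her deviations. The outcome is an *open-loop Stackelberg-Nash equilibrium*, as in [14].

**Assumption 2.1.** All coefficients are constants independent of $T$. The numbers $x_0$, $a_1,\dots,a_d$ and $b_j$ are nonzero, $Q_j,R_j>0$, and $G_j=GQ_j$ for a common $G\ge0$.

Divide $x$ by $x_0$ and $J_j$ by $Q_jx_0^2$, and rescale $u_j$. This reduces the game to the case $x_0=Q_j=R_j=1$, which we use throughout. We put $s_j:=b_j^2$, which equals $b_j^2Q_j/R_j$ in the original data. Then

$$
2J_j=\|x\|_G^2+\|u_j\|^2,\qquad \|u\|^2:=\mathbb E\int_0^Tu^2dt,\qquad \|x\|_G^2:=\|x\|^2+G\,\mathbb E\,x(T)^2 .
$$

The uncontrolled state $x^0$ has

$$
\|x^0\|_G^2=\Lambda(T):=Ge^{\kappa T}+\int_0^Te^{\kappa t}dt,\qquad \kappa:=2a_0+\sum_{i=1}^da_i^2. \tag{2.3}
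$$

We write $J_{\mathbf L}$ and $J_{\mathbf F}$ for the sums of the equilibrium costs of the leaders and of the followers. We write $J_{\mathbf N}$ for the sum of all costs at the open-loop Nash equilibrium in which the same players move simultaneously. Our problem is to find the orders of these quantities as $T\to\infty$. The symbol $\sim$ means that a ratio tends to one, and $\asymp$ that it stays between two positive constants for large $T$.

## 3 Main result

Let $\mathbb E_i$ be the conditional expectation given all the Brownian motions except $W_i$. These are commuting orthogonal projections that preserve adaptedness. For $A\subset[d]$, put

$$
\xi_A:=\prod_{i\in A}(I-\mathbb E_i)\prod_{i\notin A}\mathbb E_i\;\xi .
$$

Then $\xi=\sum_A\xi_A$ is an orthogonal sum and $\xi_\emptyset=\mathbb E\xi$. The optimal filter of player $j$, which is the orthogonal projection onto $\mathcal U_j$, is $\Pi_j\xi=\sum_{A\subset S_j}\xi_A$. The operator $\mathbb E_k$ annihilates integrals against $dW_k$ and commutes with those against $dW_i$, $i\ne k$ (Lemma 5.4 of [18]). Hence

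$$
\Big(\int_0^t\xi\,dW_i\Big)_A=\mathbf 1_{\{i\in A\}}\int_0^t\big(\xi_A+\xi_{A\setminus i}\big)dW_i. \tag{3.1}
$$

We also set

$$
f_A:=\sum_{j\in\mathbf F:\,A\subset S_j}s_j,\qquad l_A:=\sum_{j\in\mathbf L:\,A\subset S_j}s_j,\qquad \kappa_A:=2a_0+\sum_{i\in A}a_i^2 .
$$

The sets $A\cup i$ with $i\notin A$ are called the *successors* of $A$. Subsections 3.1 and 3.2 remain valid when $\mathbf F=\emptyset$, which covers simultaneous play.

### 3.1 Problem of the followers

Let $\Gamma v$ solve $dy=(a_0y+v)dt+\sum_ia_iy\,dW_i$, $y(0)=0$, so that $x=x^0+\Gamma\sum_jb_ju_j$. The operator $\Gamma$ is bounded from the Hilbert space of adapted processes with norm $\|\cdot\|$ to that with norm $\|\cdot\|_G$. By Itô's formula,

$$
\Gamma^*\xi=y,\qquad \langle x^0,\xi\rangle_G=y(0), \tag{3.2}
$$

where now $(y,k_1,\dots,k_d)$ is the solution of the backward equation

$$
-dy=\Big(a_0y+\sum_ia_ik_i+\xi\Big)dt-\sum_ik_i\,dW_i,\qquad y(T)=G\xi(T).
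$$

Fix the leaders' controls and put $\Phi_{\mathbf F}:=\|x\|_G^2+\sum_{j\in\mathbf F}\|u_j\|^2$. For $j\in\mathbf F$, the difference $2J_j-\Phi_{\mathbf F}$ does not depend on $u_j$. The followers' Nash equilibria are therefore the stationary points of the uniformly convex quadratic functional $\Phi_{\mathbf F}$. This gives the following result.

**Theorem 3.1.** *Under Assumption 2.1, for any controls of the leaders the followers have a unique Nash equilibrium. It is characterized by $u_j=-b_j\Pi_j\Gamma^*x$, $j\in\mathbf F$, and the resulting state is*

$$
x=(I+K)^{-1}\Big(x^0+\Gamma\sum_{j\in\mathbf L}b_ju_j\Big),\qquad K:=\sum_{j\in\mathbf F}s_j\Gamma\Pi_j\Gamma^*\ge0. \tag{3.3}
$$

**Remark 3.1.** The followers react to parts of the leaders' controls that they cannot observe. Suppose that no follower sees $W_2$, and add $W_2(t)$ to a leader's control. The followers' filters of that control do not change. If their response did not change either, we would have $\Pi_j\Gamma^*\Gamma W_2=0$, and in particular $\langle\Gamma1,\Gamma W_2\rangle_G=0$. But $m:=\mathbb E[\Gamma1\cdot\Gamma W_2]$ and $n:=\mathbb E[W_2\,\Gamma1]$ satisfy

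$$
m'=\kappa m+n,\qquad n'=a_0n+a_2\,\mathbb E\,\Gamma1,\qquad m(0)=n(0)=0 .
$$

Since $\mathbb E\,\Gamma 1(t)>0$, we get $a_2m(t)>0$ for $t>0$, a contradiction.

In equation (3.5) of [14] and equation (2.7) of [13] (arXiv numbering), the auxiliary backward equation is assumed to have no $dW_2$ term. The responses obtained there depend on the leaders' controls only through their filters, and so they miss this effect. We therefore derive the feedback representation independently.

### 3.2 Problem of the leaders

With $x$ given by (3.3), the same argument shows that the leaders have a unique Nash equilibrium. It minimizes $\Phi_{\mathbf L}:=\|x\|_G^2+\sum_{j\in\mathbf L}\|u_j\|^2$ and is characterized by $u_j=-b_j\Pi_j\Gamma^*(I+K)^{-1}x$. Define $\eta$ by $\eta=-K(x+\eta)$, so that $x+\eta=(I+K)^{-1}x$. With $z:=\Gamma^*(x+\eta)$ and $p:=\Gamma^*x$, the equilibrium conditions become

$$
u_j=-b_j\Pi_jz\quad(j\in\mathbf L),\qquad u_j=-b_j\Pi_jp\quad(j\in\mathbf F). \tag{3.4}
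$$

Put $X:=(x,\eta)^\top$, $Y:=(z,p)^\top$ and

$$
B_A:=\begin{pmatrix}l_A&f_A\\ f_A&0\end{pmatrix},\qquad H:=\begin{pmatrix}1&1\\1&0\end{pmatrix}.
$$

By (3.2), any square integrable solution of the following system gives the equilibrium through (3.4):

$$
\left\{\begin{aligned}
dX&=\Big(a_0X-\sum_AB_AY_A\Big)dt+\sum_ia_iX\,dW_i,& X(0)&=(1,0)^\top,\\
-dY&=\Big(a_0Y+\sum_ia_iZ_i+HX\Big)dt-\sum_iZ_i\,dW_i,& Y(T)&=GHX(T).
\end{aligned}\right. \tag{3.5}
$$

To decouple it, we introduce Riccati equations in the remaining time $\tau=T-t$:

$$
P_A'=\kappa_AP_A+H+\sum_{i\notin A}a_i^2P_{A\cup i}-P_AB_AP_A,\quad P_A(0)=GH,\qquad P_A=\begin{pmatrix}\alpha_A&\beta_A\\ \beta_A&-\gamma_A\end{pmatrix}. \tag{3.6}
$$

In components, with the index $A$ omitted from $\alpha,\beta,\gamma,f,l$, they read

$$
\left\{\begin{aligned}
\alpha'&=\kappa_A\alpha+q_1-l\alpha^2-2f\alpha\beta,& q_1&:=1+\textstyle\sum_{i\notin A}a_i^2\alpha_{A\cup i},\\
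\beta'&=\kappa_A\beta+q_2-l\alpha\beta-f\beta^2+f\alpha\gamma,& q_2&:=1+\textstyle\sum_{i\notin A}a_i^2\beta_{A\cup i},\\
\gamma'&=\kappa_A\gamma+q_3+l\beta^2-2f\beta\gamma,& q_3&:=\textstyle\sum_{i\notin A}a_i^2\gamma_{A\cup i}.
\end{aligned}\right. \tag{3.7}
$$

**Lemma 3.1.** *System (3.6) has a unique solution on $[0,\infty)$, and $\alpha_A,\beta_A,\gamma_A\ge0$.*

The proof is in the Appendix. Put $M_A:=B_AP_A$, and let $X$ solve

$$
dX=\Big(a_0X-\sum_AM_A(T-t)X_A\Big)dt+\sum_ia_iX\,dW_i,\qquad X(0)=(1,0)^\top. \tag{3.8}
$$

Picard iteration gives a unique solution, because $X\mapsto X_A$ is an $L^2$ contraction. By (3.1),

$$
dX_A=(a_0-M_A)X_A\,dt+\sum_{i\in A}a_i\big(X_A+X_{A\setminus i}\big)dW_i. \tag{3.9}
$$

Set $Y:=\sum_AP_A(T-t)X_A$. Its $dW_i$ coefficient is $Z_i=a_i\sum_AP_{A\cup i}X_A$. By (3.6), its drift is

$$
\sum_A\big(-P_A'+a_0P_A-P_AB_AP_A\big)X_A=-\sum_A\Big(a_0P_A+\sum_{i=1}^da_i^2P_{A\cup i}+H\Big)X_A .
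$$

Thus $(X,Y,Z)$ solves (3.5).

We next compute the costs. Pairing (3.3) with $x$ and using (3.2) and (3.4), we get

$$
\|x\|_G^2=\langle x^0,x+\eta\rangle_G+\sum_{j\in\mathbf L}\langle b_ju_j,z\rangle=\alpha_\emptyset(T)-\sum_{j\in\mathbf L}\|u_j\|^2 .
$$

For the followers, put $\pi_A:=(\beta_A,-\gamma_A)^\top$, so that $p_A=\pi_A^\top X_A$. Consider the linear equations

$$
V_A'=\kappa_AV_A-M_A^\top V_A-V_AM_A+f_A\pi_A\pi_A^\top+\sum_{i\notin A}a_i^2V_{A\cup i},\qquad V_A(0)=0. \tag{3.10}
$$

Each $V_A$ is positive semidefinite, and $V_A=0$ if $f_A=0$. Itô's formula, (3.9) and the orthogonality of $X_A$ and $X_{A\setminus i}$ give

$$
\frac{d}{dt}\sum_A\mathbb E\big[X_A^\top V_A(T-t)X_A\big]=-\sum_Af_A\,\mathbb E\,p_A^2=-\sum_{j\in\mathbf F}\mathbb E\,u_j^2 .
$$

Integrating over $[0,T]$ completes the proof of the next theorem.

**Theorem 3.2.** *Under Assumption 2.1, for every $T>0$ there is a unique open-loop Stackelberg-Nash equilibrium. With $X=(x,\eta)^\top$ given by (3.8) and the coefficients evaluated at $T-t$, it is*

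$$
u_j=-b_j\sum_{A\subset S_j}(\alpha_Ax_A+\beta_A\eta_A)\ \ (j\in\mathbf L),\qquad u_j=-b_j\sum_{A\subset S_j}(\beta_Ax_A-\gamma_A\eta_A)\ \ (j\in\mathbf F).
$$

*At this equilibrium,*

$$
\|x\|_G^2+\sum_{j\in\mathbf L}\|u_j\|^2=\alpha_\emptyset(T),\qquad \sum_{j\in\mathbf F}\|u_j\|^2=\big(V_\emptyset(T)\big)_{11}. \tag{3.11}
$$

### 3.3 Costs over a long horizon

**Assumption 3.1.** $\kappa\ge0$, or equivalently, $\Lambda(T)\to\infty$.

Let $h(A)$ be the least number of indices that must be added to $A$ to obtain a set contained in no $S_j$. If some player has $S_j=[d]$, put $h(A)=\infty$ and $2^{-h(A)}=0$. Thus $h:=h(\emptyset)$ is the least number of noises that no single player observes together.

Suppose that no follower has $S_j=[d]$, so that $f_{[d]}=0$. We define exponents by descending induction on $|A|$, always writing $\delta_A:=\theta_A-\rho_A$. If $f_A=0$, put

$$
\rho_A=\omega_A:=2^{-h(A)},\qquad\theta_A:=1. \tag{3.12}
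$$

If $f_A>0$, let $A'$ range over the successors of $A$, and put

$$
\begin{gathered}
\bar\rho:=\max\{0,\max_{A'}\rho_{A'}\},\qquad \bar\theta:=\max_{A'}\theta_{A'},\\
\omega_A:=\frac{\bar\rho+\bar\theta}{4},\qquad\rho_A:=\bar\rho-\omega_A,\qquad\theta_A:=\bar\theta-\omega_A,\\
\nu_A:=\max\Big\{\omega_A,\ \max_{A':\,f_{A'}>0}\big[\nu_{A'}+(\delta_{A'}-\delta_A)^+-\omega_A\big]\Big\}.
\end{gathered} \tag{3.13}
$$

A maximum over the empty set is $-\infty$. These exponents are dyadic rationals that depend only on the information sets of the two levels. The following three theorems are proved in the Appendix.

**Theorem 3.3.** *Let Assumptions 2.1 and 3.1 hold. Then $J_{\mathbf N}\asymp\Lambda(T)^{2^{-h}}$, and the minimum of $\sum_jJ_j$ over all admissible controls has the same order.*

*(i) If some follower has $S_j=[d]$, then $J_{\mathbf L}\asymp J_{\mathbf F}\asymp1$.*

*(ii) Otherwise,*

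$$
J_{\mathbf L}\asymp\Lambda(T)^{\rho_\emptyset},\qquad J_{\mathbf F}\asymp\Lambda(T)^{\nu_\emptyset},\qquad -\tfrac14\le\rho_\emptyset\le2^{-h}\le\nu_\emptyset\le\rho_\emptyset+\tfrac12 .
$$

For the information pattern of [14], we obtain the leading term of each individual cost.

**Theorem 3.4.** *Let Assumptions 2.1 and 3.1 hold with $d=3$, $\mathbf F=\{1,2\}$, $\mathbf L=\{3,4\}$, $S_1=S_2=\{1,3\}$ and $S_3=S_4=\{2,3\}$. Put*

$$
f:=s_1+s_2,\quad l:=s_3+s_4,\quad c:=\frac{a_1^2|a_2|}{2\sqrt f}+\frac{a_2^2|a_1|}{\sqrt l},\quad \mu:=\sqrt{f/2}\,\big(a_2^2c\big)^{1/4}.
$$

*Then $J_{\mathbf N}\asymp\Lambda(T)^{1/4}$, while at the Stackelberg-Nash equilibrium*

$$
\begin{aligned}
J_j&\sim\frac{3s_j\mu}{8f^2}\,\Lambda(T)^{3/8},&& j=1,2,\\
J_j&\sim\frac1{4\mu}\Big[c-\frac38\Big(1-\frac{s_j}{l}\Big)\frac{a_2^2|a_1|}{\sqrt l}\Big]\Lambda(T)^{1/8},&& j=3,4.
\end{aligned} \tag{3.14}
$$

*Moreover, locally uniformly in $t\ge0$,*

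$$
\mathbb E\,x\big(t\,\Lambda(T)^{-3/8}\big)\longrightarrow e^{-\mu t}\cos\mu t. \tag{3.15}
$$

**Remark 3.2.** By (3.15), the mean state overshoots zero on long horizons. Under simultaneous play it solves a scalar homogeneous linear equation and keeps its sign. The poles $\mu(-1\pm\mathrm i)$ form the second-order Butterworth pattern known from cheap control [8], although our system is of first order.

When a leader is fully informed, the recursion has a closed form.

**Theorem 3.5.** *Let Assumptions 2.1 and 3.1 hold. Suppose that some leader has $S_j=[d]$ and no follower does. Let $r\ge1$ be the least number of noises that no single follower observes together, and put $\omega:=\frac14\left(\frac34\right)^{r-1}$. Then*

$$
J_{\mathbf L}\asymp\Lambda(T)^{-\omega},\qquad J_{\mathbf F}\asymp\Lambda(T)^{1/2-\omega},\qquad J_{\mathbf N}\asymp1 .
$$

**Remark 3.3.** Both exponents increase strictly with $r$. Hence any enlargement of the followers' information that raises $r$, without making a follower fully informed, multiplies both $J_{\mathbf L}$ and $J_{\mathbf F}$ by unbounded factors. These factors are exponential in $T$ when $\kappa>0$. The third and fourth rows of the table in Section 1 are the cases $r=1$ and $r=2$.

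## 4 Conclusion

For a scalar, time-invariant, drift-controlled system with multiplicative noise, proportional state weights and $\kappa\ge0$, we have found the order of the equilibrium cost of each level for every assignment of noises to players. Simultaneous play stays within a constant factor of the cooperative optimum. With a hierarchy, the followers' cost can exceed that optimum by a power of $\Lambda$, and the leaders' cost can tend to zero.

Our proofs do not cover control-dependent diffusion terms, vector states or nonproportional state weights. The growth rates in those cases, and under closed-loop solution concepts, remain open.

## Appendix

*Proof of Lemma 3.1.* We use descending induction on $|A|$, so that $q_1,q_2,q_3$ are continuous and nonnegative on $[0,\infty)$. Consider the maximal solution of (3.7). Each equation has the form $y'=(\text{continuous function})\,y+\text{source}$, with $y(0)\ge0$. The sources for $\alpha$ and $\gamma$ are $q_1$ and $q_3+l\beta^2$, so $\alpha,\gamma\ge0$. The source for $\beta$ is then $q_2+f\alpha\gamma\ge0$, so $\beta\ge0$. The function $D:=\beta^2+\alpha\gamma$ satisfies

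$$
D'=2\kappa_AD+q_1\gamma+2q_2\beta+q_3\alpha-(l\alpha+2f\beta)D. \tag{A.1}
$$

Hence $\Psi:=1+\alpha+\gamma+D$ satisfies $\Psi'\le C\Psi$ on bounded intervals, and the solution cannot blow up. ∎

The next lemma treats a rescaled form of (3.7). A dot denotes $d/d\sigma$.

**Lemma A.1.** *Let $f>0$. Let $c_1,c_2,c_3,\lambda$ be continuous nonnegative functions with finite limits $c_1^*,c_2^*,c_3^*,\lambda^*$ as $\sigma\to\infty$, where $c_1^*>0$ and $c_2^*+c_3^*>0$. Let $\epsilon_1,\epsilon_2,\epsilon_3$ be continuous and tend to zero. Suppose that $\alpha,\beta,\gamma\ge0$ solve*

$$
\left\{\begin{aligned}
\dot\alpha&=c_1-\lambda\alpha^2-2f\alpha\beta+\epsilon_1\alpha,\\
\dot\beta&=c_2-\lambda\alpha\beta-f\beta^2+f\alpha\gamma+\epsilon_2\beta,\\
\dot\gamma&=c_3+\lambda\beta^2-2f\beta\gamma+\epsilon_3\gamma
\end{aligned}\right. \tag{A.2}
$$

*on $[0,\infty)$, and that $\lambda\alpha$ is bounded. Then $(\alpha,\beta,\gamma)$ converges to a stationary point $(\alpha^*,\beta^*,\gamma^*)$ of the limiting system. Moreover $\alpha^*,\beta^*>0$, and $\gamma^*>0$ if $c_3^*>0$.*

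*Proof. Step 1: a lower bound for averages of $\beta$.* For large $\sigma$ and some constant $C$, writing $g:=C+2f\beta$, we have

$$
\dot\alpha\ge\tfrac12c_1^*-g\alpha,\qquad \dot\gamma\ge\tfrac12c_3^*-g\gamma,\qquad \dot\beta\ge\tfrac12c_2^*+f\alpha\gamma-g\beta .
$$

Suppose that $\int_\sigma^{\sigma+1}\beta\le1$, and put $\chi:=e^{-C-2f}$. For $0\le t\le1$, variation of constants gives

$$
\alpha(\sigma+t)\ge\tfrac12\chi c_1^*t,\qquad\gamma(\sigma+t)\ge\tfrac12\chi c_3^*t,\qquad\beta(\sigma+t)\ge\tfrac12\chi c_2^*t+\tfrac1{12}f\chi^3c_1^*c_3^*t^3 .
$$

So in all cases $\int_\sigma^{\sigma+1}\beta\ge m$ for large $\sigma$, with a constant $m>0$.

*Step 2: boundedness.* Now let $C$ bound $c_1,c_2,c_3,\lambda$. Put $\varepsilon:=fm/(C+3)$ and $\Psi:=\alpha+\gamma+\varepsilon(\beta^2+\alpha\gamma)$. Once all $|\epsilon_i|\le\varepsilon$, the computation that gave (A.1) yields

$$
\dot\Psi\le2C+C\beta(\beta+2\varepsilon)+(C+2)\varepsilon\Psi-2f\beta\Psi .
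$$

Since $\beta\le\sqrt{\Psi/\varepsilon}$, there is $\Psi_0$ such that $2C\le\varepsilon\Psi$ and $C(\beta+2\varepsilon)\le f\Psi$ whenever $\Psi\ge\Psi_0$. At such times $\dot\Psi\le f(m-\beta)\Psi$. By Step 1, $\log\Psi$ increases by at most $fm$ over any late interval on which $\Psi\ge\Psi_0$. Thus $\alpha,\beta,\gamma$ are bounded.

*Step 3: solutions of the limiting system.* Let $(\alpha,\beta,\gamma)$ now be any bounded nonnegative solution of the limiting system on the whole real line. In matrix form,

$$
\dot P=\begin{pmatrix}c_1^*&c_2^*\\c_2^*&-c_3^*\end{pmatrix}-PBP,\qquad P=\begin{pmatrix}\alpha&\beta\\\beta&-\gamma\end{pmatrix},\qquad B=\begin{pmatrix}\lambda^*&f\\f&0\end{pmatrix}.
$$

A nonnegative function on $\mathbb R$ with $\dot y\ge k-C'y$, where $k,C'>0$, satisfies $y\ge k/C'$. Applying this repeatedly gives $\inf\alpha>0$, then $\inf\gamma>0$ if $c_3^*>0$, then $\inf\beta>0$, and finally $\inf\gamma>0$ if $\lambda^*>0$.

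Fix $\sigma_0$. We claim that every solution $\xi=(\xi_1,\xi_2)^\top$ of

$$
\frac{d\xi}{dt}=-BP(\sigma_0-t)\,\xi \tag{A.3}
$$

tends to zero as $t\to\infty$. With the coefficients evaluated at $\sigma_0-t$, direct differentiation gives

$$
\frac d{dt}\big(\alpha\xi_1^2+\gamma\xi_2^2\big)=-c_1^*\xi_1^2-c_3^*\xi_2^2-\lambda^*(\alpha\xi_1+\beta\xi_2)^2 .
$$

If $c_3^*+\lambda^*>0$, both $\alpha\xi_1^2+\gamma\xi_2^2$ and minus its derivative are uniformly comparable to $|\xi|^2$, and the claim follows. If $c_3^*=\lambda^*=0$, then $\dot\gamma=-2f\beta\gamma$, and boundedness on $\mathbb R$ forces $\gamma\equiv0$. In that case $BP$ is bounded and triangular, with diagonal entries $f\beta\ge f\inf\beta>0$. The claim follows again.

Let $P^1,P^2$ be two such solutions on $\mathbb R$, and let $\xi^1,\xi^2$ solve the corresponding equations (A.3). The difference $\Delta:=P^1-P^2$ satisfies $\dot\Delta=-P^1B\Delta-\Delta BP^2$. Therefore $\xi^1(t)^\top\Delta(\sigma_0-t)\xi^2(t)$ is constant in $t$. It tends to zero and the initial vectors are arbitrary, so $\Delta(\sigma_0)=0$. Hence there is at most one such solution, and by translation invariance it is constant.

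*Step 4: convergence.* Take translates of the original solution by any sequence of times tending to infinity. By Step 2 and the Arzelà-Ascoli theorem, a subsequence converges locally uniformly to a solution of the kind considered in Step 3. All these limits equal the same constant, which has the stated positivity. ∎

*Proof of Theorem 3.3.* Here $\Lambda=\Lambda(\tau)$ with $\tau\ge1$. Note that $\Lambda'/\Lambda=\kappa+1/\Lambda$ is bounded.

We first record a scalar fact. Let $y\ge0$ solve $y'=ky+q-ly^2$, where $l>0$ and $q\sim q^*\Lambda^{2\rho}$ with $q^*>0$ and $\rho\ge0$. Then

$$
y\Lambda^{-\rho}\ \text{has a finite positive limit, equal to }\sqrt{q^*/l}\ \text{ if }\rho>0. \tag{A.4}
$$

Indeed, in the time $d\sigma=\Lambda^\rho d\tau$, the function $w=y\Lambda^{-\rho}$ solves $\dot w=q^*+o(1)+(k\mathbf 1_{\{\rho=0\}}+o(1))w-lw^2$. Comparison with constants shows that $w$ tends to the positive root of the limiting quadratic.

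When no follower is fully informed, we prove the following statements by descending induction on $|A|$.

**(a)** $\rho_A\le\omega_A\le(\rho_A+\theta_A)/2$ and $0<\theta_A\le1$. In particular, $\delta_A\ge0$.

**(b)** The functions $\tilde\alpha:=\alpha_A\Lambda^{-\rho_A}$, $\tilde\beta:=\beta_A\Lambda^{-\omega_A}$ and $\tilde\gamma:=\gamma_A\Lambda^{-\theta_A}$ have finite limits. The first two limits are positive, and so is the third if $\delta_A>0$.

**(c)** If $f_A>0$, put $\Theta_A:=\operatorname{diag}(1,\Lambda^{-\delta_A/2})$. Then $\tilde V_A:=\Lambda^{-\nu_A}\Theta_AV_A\Theta_A$ has a finite limit $V_A^*$ with $(V_A^*)_{11}>0$. If $\delta_A>0$, then also $(V_A^*)_{22}>0$.

*Step 1: sets with $f_A=0$.* All supersets of $A$ also have $f=0$. By (3.7), induction and uniqueness for linear equations,

$$
\alpha_A=\beta_A,\qquad\alpha_A+\gamma_A=\Lambda .
$$

If $h(A)=0$, then $l=0$ on all supersets too, so $\alpha_A=\Lambda$ and $\gamma_A=0$. If $h(A)\ge1$, then $l_A>0$. When $h(A)$ is finite, the least value of $h$ among the successors is $h(A)-1$. Thus $q_1\sim q^*\Lambda^{2\rho_A}$ with $q^*>0$, and this also holds when $h(A)=\infty$. By (A.4), $\tilde\alpha$ has a positive limit, and $\gamma_A\sim\Lambda$ because $\rho_A\le1/2$. This proves (a) and (b).

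Apply this step to the game in which every player is a leader. By (3.11), the minimum of $\Phi:=\|x\|_G^2+\sum_j\|u_j\|^2$ has order $\Lambda^{2^{-h}}$, and it is attained at the simultaneous equilibrium. Since $\Phi\le2\sum_jJ_j\le|\mathbf F\cup\mathbf L|\,\Phi$ for all controls, the first assertion of the theorem follows for every information pattern.

*Step 2: statements (a) and (b) when $f_A>0$.* We omit the index $A$. By (a) for the successors, $0\le\bar\rho\le\bar\theta\le1$ and $\bar\theta>0$. Hence

$$
\omega>0,\qquad\rho+\theta=2\omega,\qquad\delta=\bar\theta-\bar\rho\ge0,\qquad\bar\theta/2\le\theta\le1,
$$

which gives (a). In the time $d\sigma=\Lambda^\omega d\tau$, system (3.7) becomes (A.2) for $(\tilde\alpha,\tilde\beta,\tilde\gamma)$, with

$$
c_1=q_1\Lambda^{-\bar\rho},\quad c_2=q_2\Lambda^{-2\omega},\quad c_3=q_3\Lambda^{-\bar\theta},\quad\lambda=l\Lambda^{-\delta/2},\quad\epsilon_i=O(\Lambda^{-\omega}). \tag{A.5}
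$$

We check the hypotheses of Lemma A.1. Every successor has $\omega_{A'}\le(\bar\rho+\bar\theta)/2=2\omega$. By (b) for the successors, all coefficients in (A.5) therefore converge, and $c_1^*>0$.

If $\delta>0$, a successor with $\theta_{A'}=\bar\theta$ has $\delta_{A'}>0$, so $c_3^*>0$. If $\delta=0$, then $\bar\rho=2\omega>0$. A successor with $\rho_{A'}=\bar\rho$ then has $\omega_{A'}=2\omega$, so $c_2^*>0$.

Finally, if $l>0$, then $\alpha'\le\kappa_A\alpha+q_1-l\alpha^2$, and comparison with (A.4) gives $\alpha=O(\Lambda^{\bar\rho/2})$. As $\bar\rho/2\le\omega$, the product $\lambda\tilde\alpha=l\alpha\Lambda^{-\omega}$ is bounded. It vanishes if $l=0$. Lemma A.1 now gives (b), with limits $\alpha^*,\beta^*,\gamma^*$.

*Step 3: statement (c).* By Step 2,

$$
\tilde M:=\Lambda^{-\omega}\Theta^{-1}M\Theta\longrightarrow M^*=\begin{pmatrix}\lambda^*\alpha^*+f\beta^*&\lambda^*\beta^*-f\gamma^*\\ f\alpha^*&f\beta^*\end{pmatrix}. \tag{A.6}
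$$

This matrix has positive trace and determinant $f^2((\beta^*)^2+\alpha^*\gamma^*)>0$, so its eigenvalues have positive real parts. Put $\tilde\pi:=(\tilde\beta,-\tilde\gamma)^\top$ and $\Xi_i:=\operatorname{diag}(1,\Lambda^{(\delta_{A\cup i}-\delta)/2})$. Equation (3.10) becomes

$$
\dot{\tilde V}=-\tilde M^\top\tilde V-\tilde V\tilde M+\mathcal R(\sigma)\tilde V+\Sigma,
$$

where $\mathcal R(\sigma)$ is a linear map of norm $O(\Lambda^{-\omega})$ and

$$
\Sigma=f\Lambda^{\omega-\nu}\tilde\pi\tilde\pi^\top+\sum_{i\notin A:\,f_{A\cup i}>0}a_i^2\Lambda^{\nu_{A\cup i}-\nu-\omega}\,\Xi_i\tilde V_{A\cup i}\Xi_i. \tag{A.7}
$$

By (c) for the successors, $\Lambda^{-(\delta_{A\cup i}-\delta)^+}\Xi_i\tilde V_{A\cup i}\Xi_i$ converges to a positive semidefinite matrix. This limit is nonzero: its $(2,2)$ entry is positive if $\delta_{A\cup i}>\delta$, and its $(1,1)$ entry is positive otherwise. By the definition of $\nu$, every term of (A.7) converges and at least one limit is nonzero. So $\Sigma\to\Sigma^*\ge0$ with $\Sigma^*\ne0$.

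The coefficients of the linear equation for $\tilde V$ converge to those of an exponentially stable equation. Consequently

$$
\tilde V\longrightarrow V^*=\int_0^\infty e^{-M^{*\top}t}\,\Sigma^*\,e^{-M^*t}\,dt. \tag{A.8}
$$

Let $e_1,e_2$ be the standard basis. If $V^*_{11}=0$, then $\Sigma^*e_1=\Sigma^*M^*e_1=0$. The vectors $e_1$ and $M^*e_1$ are independent because $f\alpha^*>0$, so $\Sigma^*=0$, a contradiction. If $\delta>0$, then $\lambda^*=0$ and $M^*_{12}=-f\gamma^*\ne0$. The same argument with $e_2$ gives $V_{22}^*>0$. The induction is complete.

*Step 4: proof of (ii).* By (3.11), $\alpha_\emptyset(T)\le2J_{\mathbf L}\le|\mathbf L|\,\alpha_\emptyset(T)$. Also

$$
2J_{\mathbf F}=|\mathbf F|\,\|x\|_G^2+(V_\emptyset(T))_{11},\qquad\|x\|_G^2\le\alpha_\emptyset(T).
$$

Since $\rho_\emptyset\le\omega_\emptyset\le\nu_\emptyset$, statements (b) and (c) give both orders.

It remains to compare the exponents. For $f_A>0$ we have

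$$
-\tfrac14\le\rho_A=\tfrac14(3\bar\rho-\bar\theta)\le\tfrac12\bar\rho,\qquad\omega_A\ge\tfrac12\max_{A'}\omega_{A'} .
$$

Induction gives $\rho_A\le2^{-h(A)}\le\omega_A$. Moreover $\omega_A-\rho_A=\delta_A/2\le1/2$, and each successor with $f_{A'}>0$ satisfies

$$
\nu_{A'}+(\delta_{A'}-\delta_A)^+-\omega_A-\rho_A=\max\{\nu_{A'}-\bar\rho,\ \nu_{A'}-\rho_{A'}+\theta_{A'}-\bar\theta\}\le\nu_{A'}-\rho_{A'} .
$$

Thus $\nu_A-\rho_A\le1/2$, again by induction.

*Step 5: proof of (i).* Let follower $k$ have $S_k=[d]$, and put $w:=\sum_{j\in\mathbf L}b_ju_j$. The followers could choose $b_ku_k=-w-(\kappa+1)x$ and set their other controls to zero, which gives $\mathbb E\,x(t)^2=e^{-(\kappa+2)t}$. Their actual response minimizes $\Phi_{\mathbf F}$, so it satisfies $\Phi_{\mathbf F}\le C(1+\|w\|^2)$, with $C$ independent of $T$.

Taking all leaders' controls to be zero shows that $\min\Phi_{\mathbf L}\le C$. Hence $\|w\|$ and all costs are bounded at the equilibrium. For the lower bound, note that $(\mathbb Ex)'-a_0\mathbb Ex$ is bounded in $L^2$ uniformly in $T$, and that $\mathbb Ex(0)=1$. So $\mathbb Ex\ge1/2$ on an initial interval of fixed length, and $\|x\|_G$ is bounded away from zero. ∎

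*Proof of Theorem 3.4.* Here $h=2$, and (3.12)-(3.13) give the following values.

| $A$ | $\rho_A$ | $\omega_A$ | $\theta_A$ | $\nu_A$ |
|---|---|---|---|---|
| $\{1,2\},\{1,2,3\}$ | $1$ | $1$ | $1$ | not defined |
| $\{2\},\{2,3\}$ | $1/2$ | $1/2$ | $1$ | not defined |
| $\{1\},\{1,3\}$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
| $\emptyset,\{3\}$ | $1/8$ | $3/8$ | $5/8$ | $3/8$ |

By (A.4), $\alpha_{\{2\}}\sim|a_1|\sqrt{\Lambda/l}$ and $\gamma_{\{2\}}\sim\Lambda$. For $A=\{1\}$, the limits in (A.5) are $c_1^*=c_2^*=a_2^2$ and $c_3^*=\lambda^*=0$. The stationary equations give $\alpha_{\{1\}}\sim\frac12|a_2|\sqrt{\Lambda/f}$.

For $A=\emptyset$ we therefore have $c_1^*=c$, $c_3^*=a_2^2$ and $c_2^*=\lambda^*=0$. The stationary equations are

$$
2f\alpha^*\beta^*=c,\qquad(\beta^*)^2=\alpha^*\gamma^*,\qquad2f\beta^*\gamma^*=a_2^2 .
$$

So $\beta^*=\mu/f$ and $\alpha^*=c/(2\mu)$. By (A.6),

$$
e^{-M^*t}e_1=e^{-\mu t}\Big(\cos\mu t,\ -\frac{\alpha^*}{\beta^*}\sin\mu t\Big)^\top. \tag{A.9}
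$$

Put $\xi(t):=\Theta_\emptyset(T)^{-1}X_\emptyset(t\Lambda(T)^{-3/8})$, so that $\xi(0)=e_1$. By (3.9), (A.6) and the boundedness of $\Lambda'/\Lambda$, we have $d\xi/dt=-(M^*+o(1))\xi$ uniformly on bounded intervals. This proves (3.15).

For $A=\emptyset$, only the first term of (A.7) has a nonzero limit. Then (A.8) and (A.9) give

$$
V^*_{11}=f(\beta^*)^2\int_0^\infty e^{-2\mu t}(\cos\mu t+\sin\mu t)^2dt=\frac{3\mu}{4f}.
$$

By (3.4), follower $j$ bears the fraction $s_j/f$ of $\|u_1\|^2+\|u_2\|^2$. Since $\|x\|_G^2=O(\Lambda^{1/8})$, the first line of (3.14) follows.

For the leaders, put $\mathcal E:=\|u_3\|^2+\|u_4\|^2$. By (3.4) and (3.11),

$$
2J_j=\alpha_\emptyset(T)-(1-s_j/l)\,\mathcal E,\qquad j=3,4 .
$$

We now display the dependence on $l$. Multiplying $b_3,b_4$ by $\sqrt k$ and dividing $u_3,u_4$ by $\sqrt k$ leaves the state (3.3) unchanged. As $\alpha_\emptyset(T)$ is the minimum of $\Phi_{\mathbf L}$, we obtain

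$$
\alpha_\emptyset(T;kl)\le\alpha_\emptyset(T;l)+(k^{-1}-1)\mathcal E,\qquad k>0 .
$$

Divide by $\Lambda^{1/8}$, let $T\to\infty$, and then let $k\to1$ from either side. Since $\alpha^*=c^{3/4}(2f|a_2|)^{-1/2}$, this gives

$$
\mathcal E\Lambda^{-1/8}\longrightarrow-l\,\frac{\partial\alpha^*}{\partial l}=\frac3{16\mu}\cdot\frac{a_2^2|a_1|}{\sqrt l}.
$$

The second line of (3.14) follows. ∎

*Proof of Theorem 3.5.* Here $h=\infty$, so $J_{\mathbf N}\asymp1$, and $(\rho_A,\theta_A)=(0,1)$ whenever $f_A=0$. Define $r(A)$ in the same way as $h(A)$, using only the followers' sets. Then $r(A)=0$ exactly when $f_A=0$. If $r(A)=k\ge1$, every successor has $r(A')\in\{k-1,k\}$, and the value $k-1$ occurs.

Put $w_k:=\frac14(\frac34)^{k-1}$. We claim that $r(A)=k\ge1$ implies

$$
\rho_A=-w_k,\qquad\omega_A=w_k,\qquad\theta_A=3w_k,\qquad\nu_A=\tfrac12-w_k .
$$

By descending induction on $|A|$, we have $\bar\rho=0$ and $\bar\theta=4w_k$. This gives the first three identities, and $\delta_A=4w_k$.

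In the maximum defining $\nu_A$, a successor with $r(A')=k$ contributes $\frac12-2w_k$. If $k=1$, the maximum is therefore $w_1=\frac12-w_1$. If $k\ge2$, a successor with $r(A')=k-1$ contributes

$$
\big(\tfrac12-w_{k-1}\big)+4(w_{k-1}-w_k)-w_k=\tfrac12-w_k,
$$

which exceeds both $w_k$ and $\frac12-2w_k$. This proves the claim. Taking $A=\emptyset$ and applying Theorem 3.3 finishes the proof. ∎

## References

[1] D. Acemoglu, A. Makhdoumi, A. Malekian, A. Ozdaglar, Informational Braess' paradox: the effect of information on traffic congestion. *Oper. Res.*, 66, 893-917, 2018.

[2] N. Bertschinger, D. H. Wolpert, E. Olbrich, J. Jost, Value of information in noncooperative games. arXiv:1401.0001.

[3] X. Feng, Y. Hu, J. Huang, Linear-quadratic two-person differential game: Nash game versus Stackelberg game, local information versus global information. *ESAIM Control Optim. Calc. Var.*, 30, 47, 2024.

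[4] G. Freiling, G. Jank, S. R. Lee, Existence and uniqueness of open-loop Stackelberg equilibria in linear-quadratic differential games. *J. Optim. Theory Appl.*, 110, 515-544, 2001.

[5] V. Y. Glizer, V. Turetsky, Suboptimal open-loop solution of a Stackelberg linear-quadratic differential game with cheap control of a follower: analytical/numerical study. arXiv:2512.09476.

[6] W. Hoeffding, A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19, 293-325, 1948.

[7] A. A. Kulkarni, U. V. Shanbhag, An existence result for hierarchical Stackelberg v/s Stackelberg games. arXiv:1401.0186.

[8] H. Kwakernaak, R. Sivan, *Linear Optimal Control Systems*. Wiley, 1972.

[9] L. Markus, Asymptotically autonomous differential systems. In *Contributions to the Theory of Nonlinear Oscillations III*, Princeton University Press, 17-29, 1956.

[10] D. Monderer, L. S. Shapley, Potential games. *Games Econom. Behav.*, 14, 124-143, 1996.

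[11] P. Shah, P. A. Parrilo, $\mathcal H_2$-optimal decentralized control over posets: a state-space solution for state-feedback. *IEEE Trans. Automat. Control*, 58, 3084-3096, 2013.

[12] J. Shi, G. Wang, J. Xiong, Leader-follower stochastic differential game with asymmetric information and applications. *Automatica*, 63, 60-73, 2016.

[13] J. Shi, G. Wang, J. Xiong, Stochastic linear quadratic Stackelberg differential game with overlapping information. *ESAIM Control Optim. Calc. Var.*, 26, 83, 2020. arXiv:1804.07466.

[14] Y. Si, J. Shi, An overlapping information linear-quadratic Stackelberg stochastic differential game with two leaders and two followers. arXiv:2401.08112, version of January 2024.

[15] M. Simaan, J. B. Cruz Jr., On the Stackelberg strategy in nonzero-sum games. *J. Optim. Theory Appl.*, 11, 533-555, 1973.

[16] J. Sun, H. Wang, J. Yong, Turnpike properties for stochastic linear-quadratic optimal control problems. arXiv:2202.12699.

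[17] J. Sun, J. Yong, Long-time behavior of zero-sum linear-quadratic stochastic differential games. *SIAM J. Control Optim.*, 63, 3961-3989, 2025.

[18] J. Xiong, *An Introduction to Stochastic Filtering Theory*. Oxford University Press, 2008.

[19] J. Yong, A leader-follower stochastic linear quadratic differential game. *SIAM J. Control Optim.*, 41, 1015-1041, 2002.
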